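\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact asymptotic error and optimal parameter of regularized nuclear norm minimization near the sharp RIP bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subparagraph{Abstract.}
Regularized nuclear norm minimization (RNNM) recovers a nearly rank-$k$ matrix from measurements with noise of norm at most $\epsilon$ when the restricted isometry constant $\delta_{tk}$ is below the sharp bound $\delta_*(t)$. We determine its worst-case error near this bound, including the leading constant, and its best regularization parameter $\lambda$. Fix a rational $t>0$, assume $\delta_{tk}\le(1-\gamma)\delta_*(t)$, and let $\gamma\to0$ with $k\gamma\to\infty$. When $\sqrt k\lambda$, $\epsilon$ and the normalized distance to rank $k$ are held fixed, $\gamma$ times the worst-case Frobenius error converges to an explicit function of them. For $\epsilon>0$ this function is smallest when $k\lambda^2/\epsilon^2$ equals $1+\delta_*(t)$ if $t\ge1$, and $2(5-t)/((3-t)(4-t))$ if $t<1$. In the same limit and for rank-$k$ matrices, no rule for selecting $\lambda$ has a better worst case, even if it knows the unknown matrix. For $t>4/3$, constrained nuclear norm minimization has a strictly larger constant, and the ratio is at least $\sqrt t/3$.

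\section{Introduction}
In low-rank matrix recovery one observes
\[
\bm b=\cA(X)+\bm n,\qquad \|\bm n\|_2\le\epsilon,
\]
where $\cA:\R^{n_1\times n_2}\to\R^m$ is linear and $X$ is close to its best rank-$k$ approximation $X_{[k]}$. Two convex programs are in common use \cite{RFP,CP}. One is constrained nuclear norm minimization (NNM),
\begin{equation}\label{NNM}
\min_Y\|Y\|_*\quad\text{subject to}\quad\|\bm b-\cA(Y)\|_2\le\epsilon,
\end{equation}
and the other is regularized nuclear norm minimization (RNNM), also called the matrix Lasso,
\begin{equation}\label{RNNM}
\min_Y\ \|Y\|_*+\frac1{2\lambda}\|\bm b-\cA(Y)\|_2^2 .
\end{equation}
Their guarantees are usually expressed through the restricted isometry property (RIP).

\begin{definition}[\cite{CP}]
The restricted isometry constant $\delta_s$ of $\cA$ is the least $\delta\ge0$ with $\big|\|\cA(Y)\|_2^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ whenever $Y$ has rank at most $s$.
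\end{definition}

By results of Cai and Zhang \cite{CZ14} and Zhang and Li \cite{ZL}, the sharp recovery condition for \eqref{NNM} at an integer order $tk\ge2$ is
\[
\delta_{tk}<\delta_*=\delta_*(t)=\begin{cases}t/(4-t),&0<t\le4/3,\\ \sqrt{(t-1)/t},&t\ge4/3.\end{cases}
\]
Wang, Zhang and Wang \cite{WZW} bounded the error of \eqref{RNNM} under this condition for $t\ge4/3$, and under stronger conditions for smaller $t$. They left two problems open: to reach $\delta_*$ for all $t$, and to determine a good $\lambda$ theoretically. R.~Y.~Zhang \cite{Z26} has since reached $\delta_*$ for all $t$, for rank-$k$ matrices and $\lambda$ at least a suitable multiple of $\|\cA^*(\bm n)\|$.

The second problem cannot be settled by minimizing an upper bound, unless that bound is attained. Write $\delta_{tk}\le(1-\gamma)\delta_*$. As $\gamma\to0$, the bounds of \cite{CZ14,WZW} for $t\ge4/3$ grow like $\gamma^{-1}$, and that of \cite{Z26} grows like $\gamma^{-2}$. The counterexamples of \cite{DG,CZ14,Z26} concern maps at or above the threshold, and the lower bounds of Bellec \cite{B} concern the prediction error. For the factored nonconvex version of \eqref{RNNM}, which has a different threshold, McRae and Zhang \cite{MZ} obtain an inverse-gap factor and leave its sharpness open.

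We find the limit to which the bound of \cite{WZW} can be improved near the threshold. For given $t,k,\gamma$, let $\cE(\lambda,\epsilon,\tau)$ be the supremum of $\|X^\sharp-X\|_F$ over all dimensions, all data with
\begin{equation}\label{class}
\delta_{tk}\le(1-\gamma)\delta_*,\qquad\|\bm n\|_2\le\epsilon,\qquad\|X-X_{[k]}\|_*\le\sqrt k\,\tau,
\end{equation}
and all minimizers $X^\sharp$ of \eqref{RNNM}. Fix a rational $t>0$ and numbers $\Lambda>0$, $\epsilon,\tau\ge0$. Our first result is that, as $\gamma\to0$ and $k\gamma\to\infty$ with $tk$ an integer,
\begin{equation}\label{law}
\gamma\,\cE\big(\Lambda/\sqrt k,\epsilon,\tau\big)\longrightarrow C_t\big(\Phi(\Lambda,\epsilon)+2\tau\big).
\end{equation}
Here
\begin{equation}\label{Phi}
\Phi(\Lambda,\epsilon)=\max_{\xi\ge0}\Big\{\epsilon\xi-\Lambda\xi^2+\Lambda\min\Big(c_t\xi,\frac2{1+\delta_*}\Big)\Big\},
\end{equation}
and
\[
C_t=\begin{cases}\dfrac{2\sqrt2}{4-t},&t\le4/3,\\[2ex]\dfrac1{t\sqrt{\delta_*}},&t\ge4/3,\end{cases}
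\qquad
c_t=\begin{cases}\sqrt{\dfrac{(3-t)(4-t)}{2(5-t)}},&t\le1,\\[2ex]\dfrac1{\sqrt{1+\delta_*}},&t\ge1.\end{cases}
\]
Our second result answers the tuning problem in this regime. For $\epsilon>0$ the limit is smallest at $\lambda=\epsilon/(c_t\sqrt k)$. For rank-$k$ matrices the resulting error $(1+o(1))C_tc_t\epsilon/\gamma$ cannot be lowered by any data-dependent choice of $\lambda$, and for $t>4/3$ it is strictly smaller than the worst-case error of \eqref{NNM}.

The upper bound rests on two facts. A map that nearly violates the null space property is rigid, so that one of its approximate dual certificates can be written down. On the range of the error matrix, the actual certificate of \eqref{RNNM} then differs from this one, up to negligible terms, by a matrix of rank at most $k$.

Section \ref{S2} contains the notation and the rigidity lemmas. Section \ref{S3} proves the upper bound in \eqref{law}. Section \ref{S4} constructs the matching examples and treats the choice of $\lambda$. Section \ref{S5} lists what remains open.

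\section{Notations and preliminaries}\label{S2}
\subsection{Notations}
We write $\|\cdot\|$ for the operator norm, $[k]=\{1,\dots,k\}$, and $\one_\Omega$ for the indicator vector of $\Omega$. All projections are orthogonal, and $E^\perp=I-E$. The number $s=tk\ge2$ is an integer. We use the following constants:
\[
\begin{array}{c|ccc}
&r&\beta&a_*\\\hline
t\le4/3&s/4&1/(4-t)&1\\
t\ge4/3&s-k&1/(2t)&(1-\delta_*)/\delta_*
\end{array}
\]
Let $\kappa_1=1+\delta_*$. Let $\kappa_2=1+(2/t-1)\delta_*$ if $t<1$, and $\kappa_2=\kappa_1$ if $t\ge1$. Let $\kappa$ be the harmonic mean of $\kappa_1$ and $\kappa_2$. Substitution gives
\begin{equation}\label{const}
a_*=\frac kr\cdot\frac{\delta_*}{\kappa_1},\qquad
\frac{a_*}{2\beta(1+a_*)}=\frac1{\kappa_1},\qquad
C_t=2\beta\sqrt{1+a_*},\qquad c_t=\frac{\sqrt\kappa}{\kappa_1}.
\end{equation}

Asymptotic statements refer to sequences with $k\to\infty$ and $t$ fixed. All matrices and maps may vary along the sequence. An estimate that holds for every admissible sequence holds uniformly over the admissible choices. We call $K$ \emph{bounded} if $\|K\|=O(1)$, and write
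\[
Y\approx Y'\quad\text{if}\quad\|Y-Y'\|_F=o(\sqrt k)\ \text{ and }\ \|Y-Y'\|_*=o(k).
\]
For matrices of rank $O(k)$ the first condition implies the second. The relation is preserved under multiplication by bounded matrices. Cutting the singular value decomposition (SVD) into groups of $s$ terms gives, for $\delta_s\le1$,
\begin{equation}\label{crude}
\|\cA(Y)\|_2\le\sqrt2\,\big(\|Y\|_F+\|Y\|_*/\sqrt s\big).
\end{equation}
Thus $Y\approx Y'$ implies $\|\cA(Y-Y')\|_2=o(\sqrt k)$.

Three elementary devices will be used.

\emph{Restriction to vectors} \cite{OMFH}. If $Y_1,Y_2,\dots$ are orthonormal rank-one matrices, then $Ax=\cA(\sum x_iY_i)$ satisfies $|\|Ax\|_2^2-\|x\|_2^2|\le\delta_s\|x\|_2^2$ for $s$-sparse $x$. We write $G=A^TA$ and $B=G-I$.

\emph{Padding.} A problem can be placed in a corner of a larger matrix space. Let $Y_0$ be the corner of $Y$, and use the map $Y\mapsto(\cA(Y_0),Y-Y_0)$ and the data $(\bm b,0)$. This does not increase $\delta_s$, and minimizers remain minimizers. In Sections \ref{S2} and \ref{S3} we therefore assume that all matrices are square, of size at least $2k+s$.

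\emph{Subsampling} (compare \cite[Lemma 4.1]{CZ13} and \cite{ZL}). Let $Y=Y_1+\dots+Y_n$ be a sum of orthogonal terms, let $\Omega$ be a uniformly random $i$-subset of $[n]$, and let $U=\frac ni\sum_{j\in\Omega}Y_j$. Then $\Ex U=Y$, and for each quadratic form $Q$,
\begin{equation}\label{sub}
\Ex Q(U-Y)=\frac{n-i}{i(n-1)}\sum_{j<l}Q(Y_j-Y_l),\qquad \Ex\|U-Y\|_F^2=\Big(\frac ni-1\Big)\|Y\|_F^2 .
\end{equation}
Taking $i=s$ shows that a principal submatrix of $B$ of size $n\ge s$ has norm at most $(2n/s-1)\delta_s$. Now let $\Sigma$ be a random index set with independent memberships and $\Ex|\Sigma|=s$. All moments of $|\Sigma|/s-1$ tend to zero. Hence, if $\delta_s\le\delta_*$ and $x$ is supported in $\Sigma$ with entries $O(1)$, then
\begin{equation}\label{indep}
\Ex\|(Bx)_\Sigma\|_2^2\le\delta_*^2\,\Ex\|x\|_2^2+o(k),\qquad
\Ex\|Ax\|_2^2\ge(1-\delta_*)\Ex\|x\|_2^2-o(k).
\end{equation}

\subsection{Three key lemmas}
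The first lemma is a form of the averaging inequalities of \cite{CZ14,ZL}. For $t<4/3$ it yields the same null space coefficient as \cite{Z26}. We prove it because we need its left side before the Cauchy--Schwarz inequality is applied.

\begin{lemma}\label{key}
Let $0\le\gamma<1$, and let $A$ have restricted isometry constant of order $s$ at most $(1-\gamma)\delta_*$. Let $u$ be supported in $[k]$, and let $y,z\ge0$ be supported outside $[k]$. Assume $y_i\le1$, $\sum y_i\le r$, and $z_i=0$ unless $y_i=1$. For $\theta\ge0$ put $f=u+z$ and $\ell=r\theta/\sqrt k$. Then
\begin{equation}\label{keyineq}
\ip{Af}{A(f+\theta y)}\ge\gamma\|f\|_2^2+(1-\gamma)\beta\big(\|f\|_2^2-\ell^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\ip f{f+\theta y}=\|f\|_2^2+\theta\|z\|_1$, it suffices to show that
\begin{equation}\label{keyB}
\ip f{B(f+\theta y)}\ge-(1-\gamma)\big[(1-\beta)\|f\|_2^2+\beta\ell^2\big]-\theta\|z\|_1 .
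\end{equation}
Place half-open intervals of lengths $y_i$ end to end in $[0,r)$, and take a uniformly random translate of $\mathbb Z$. Let $j$ be its number of points in $[0,r)$, and let $\Gamma$ index the intervals that it meets. Then $\Ex\one_\Gamma=y$, $\Ex j=r$, $|\Gamma|\le j\in\{\lfloor r\rfloor,\lceil r\rceil\}$, and $\Gamma$ contains the support of $z$.

\textbf{Case 1}: $t\ge4/3$. The vectors $f$ and $f'=f+\theta\one_\Gamma$ have a common support of size at most $s$. So
\[
\ip f{Bf'}\ge-\tfrac{1-\gamma}2\big(\|f\|_2^2+\delta_*^2\|f'\|_2^2\big),\qquad
\|f'\|_2^2\le\|f\|_2^2+2\theta\|z\|_1+r\theta^2 .
\]
Taking expectations gives \eqref{keyB}, because $(1+\delta_*^2)/2=1-\beta$ and $\delta_*^2r\theta^2/2=\beta\ell^2$.

\textbf{Case 2}: $t<4/3$. Put $\delta=(1-\gamma)\delta_*$, $i=s-j$ and $\alpha=2-4j/s$. Then $1\le i\le\lceil3s/4\rceil\le k$, $\alpha\ge0$ and $\Ex\alpha=1$. Given $(j,\Gamma)$, let $\Omega$ be a uniform $i$-subset of $[k]$, and set
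\[
U=\tfrac ki\,u_\Omega,\qquad x=U+z,\qquad x'=\alpha U+z+\theta\one_\Gamma .
\]
Since $|\Omega\cup\Gamma|\le s$, we have $\ip x{Bx'}\ge-\delta(\|x\|_2^2+\|x'\|_2^2/4)$. By \eqref{sub}, the conditional mean of $\ip{U-u}{B(U-u)}$ is at most $\delta(k/i-1)\|u\|_2^2$. Therefore
\begin{align*}
\ip f{B(f+\theta y)}&=\Ex\ip x{Bx'}-\Ex\big[\alpha\ip{U-u}{B(U-u)}\big]\\
&\ge-\delta\Big\{\Ex\Big[\Big(1+\frac\alpha2\Big)^2\frac ki-\alpha\Big]\|u\|_2^2+\frac54\|z\|_2^2+\frac\theta2\|z\|_1+\frac{r\theta^2}4\Big\}.
\end{align*}
As $1+\alpha/2=2i/s$, the last expectation equals $3/t-1\ge5/4$. Also $r\theta^2/4=\ell^2/t$. Now \eqref{keyB} follows from $\delta_*(3/t-1)=1-\beta$ and $\delta_*/t=\beta$.
\end{proof}

Every vector $h_1\ge h_2\ge\dots\ge0$ has a \emph{splitting} $h=f+\theta y$ as in Lemma \ref{key}, with $u=h_{[k]}$. If more than $r$ entries outside $[k]$ are nonzero, choose $\theta>0$ so that the numbers $y_i=\min(h_i/\theta,1)$, $i>k$, sum to $r$. Otherwise take $\theta=0$, and let $y$ indicate these entries. In both cases $f$ has at most $k+r$ nonzero entries, and
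\begin{equation}\label{split}
\sum_{i\le k}h_i\le\sqrt k\|f\|_2,\qquad\sum_{i>k}h_i\ge\sqrt k\,\ell,\qquad\|f\|_2\le\ell+O(\|Ah\|_2).
\end{equation}
The last bound follows from \eqref{keyineq} with $\gamma=0$ and \eqref{crude}.

From now on $\delta_s\le\delta_*$. Call a matrix $V\succeq0$ with eigenvalues $v_1\ge v_2\ge\cdots$ \emph{critical} if
\[
\sum_{i\le k}v_i=k+o(k),\qquad\sum_{i>k}v_i\le k+o(k),\qquad\|\cA(V)\|_2=o(\sqrt k).
\]
Call a rank-$k$ projection $E$ \emph{leading} for $V$ if $\ip EV=k+o(k)$. The next lemma shows that a critical matrix has a restricted shape and determines part of $\cA^*\cA$.

\begin{lemma}\label{rigid}
Let $V$ be critical and let $E$ be leading for $V$.
\begin{enumerate}
\item[(a)] The splitting of $v$ satisfies $\|f-\one_{[k]}\|_2=o(\sqrt k)$ and $\ell=(1+o(1))\sqrt k$.
\item[(b)] $V\approx E+D$ for some $D$ with $0\preceq D\preceq a_*E^\perp$ and $\tr D=k+o(k)$.
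\item[(c)] For bounded $K$, \ $\ip{\cA(E)}{\cA(VK)}=2\beta\ip{2E-I}{VK}+o(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $\cA$ to the matrices that are diagonal in an eigenbasis of $V$. By \eqref{split},
\[
k+\|f-\one_{[k]}\|_2^2+o(k)=\|f\|_2^2\le\ell^2+o(k)\le k+o(k).
\]
This proves (a). In particular $\sum y_i=r$ for large $k$. The vector $\bar v=\one_{[k]}+(k/r)y$ satisfies $\diag\bar v\approx V$, so $\|A\bar v\|_2=o(\sqrt k)$.

For (b), first let $E=\diag\one_{[k]}$. Put $p=(s-r)/k\le1$. Independently, include each $i\le k$ in $\Omega$ with probability $p$, and each $i>k$ in $\Gamma$ with probability $y_i$. Let $x=\one_\Omega/p$ and $x'=x+(k/r)\one_\Gamma$. Then
\[
\Ex\ip x{Bx'}=\ip{\one_{[k]}}{B\bar v}+\Big(\frac1p-1\Big)\sum_{i\le k}B_{ii}\le-k\Big(\kappa_1-\frac{\delta_*}p\Big)+o(k).
\]
In both ranges of $t$ one has $\kappa_1>\delta_*/p$ and $p(\kappa_1-\delta_*/p)^2=\delta_*^2(1/p+k/r)$. Since $\Ex\|x\|_2^2=k/p$ and $\Ex\|x'\|_2^2=k/p+k^2/r$, the Cauchy--Schwarz inequality gives
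\[
\Ex\|(Bx')_\Omega\|_2^2\ge\delta_*^2\,\Ex\|x'\|_2^2-o(k).
\]
Comparison with \eqref{indep} yields $\Ex\|(Bx')_\Gamma\|_2^2=o(k)$. Given $i\in\Gamma$, the mean of $(Bx')_i$ is
\[
(G\bar v)_i-\frac kr\big(1-G_{ii}(1-y_i)\big).
\]
Moreover $\sum y_i(G\bar v)_i^2\le\max_{|\Sigma|\le s}\|(G\bar v)_\Sigma\|_2^2\le2\|A\bar v\|_2^2=o(k)$. By Jensen's inequality,
\begin{equation}\label{diag}
\sum_{i>k}y_i\big(1-G_{ii}(1-y_i)\big)^2=o(k).
\end{equation}
Let $y_*=\delta_*/\kappa_1$. Since $G_{ii}\le\kappa_1$, the bracket is at least $\kappa_1(y_i-y_*)$. Thus $\sum(y_i-y_*)_+^2=o(k)$, and this sum has $O(k)$ nonzero terms. By \eqref{const}, $D=(k/r)\diag(\min(y_i,y_*))$ has the properties in (b).

In particular $V\approx\widetilde V$ for some $0\preceq\widetilde V\preceq I$. For an arbitrary leading $E$,
\[
\|(I-\widetilde V)E\|_F^2\le\ip E{I-\widetilde V}=o(k).
\]
Hence $V\approx E+E^\perp\widetilde VE^\perp$. The latter matrix is critical, and $E$ projects onto $k$ of its top eigenvectors. The case already treated proves (b).

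For (c), fix a small real $\eta$, and put $F=E(I+\eta K)$ and $L=D(I+\eta K)$. These matrices have orthogonal column spaces, so the normalized rank-one terms of their SVDs are jointly orthonormal. Factoring $L=D^{1/2}\cdot D^{1/2}(I+\eta K)$ gives
\[
\|L\|_*\le r\theta,\qquad\text{where}\quad r\theta:=\tr D+\eta\tr(DK)+\tfrac12\eta^2\|K\|^2\tr D .
\]
Since $a_*<k/(2r)$, we also have $\|L\|\le\theta$ for small $|\eta|$ and large $k$. Lemma \ref{key} with $z=0$ and $\gamma=0$ gives
\[
\ip{\cA(F)}{\cA(F+L)}\ge\beta\big(\|F\|_F^2-(r\theta)^2/k\big).
\]
Expanding in $\eta$ and using $\|\cA(E+D)\|_2=o(\sqrt k)$, we obtain
\[
\eta\ip{\cA(E)}{\cA((E+D)K)}\ge2\beta\eta\big(\tr(EK)-\tr(DK)\big)-O(\eta^2k)-o(k).
\]
Use both signs of $\eta$, let $k\to\infty$, and then let $\eta\to0$. This proves (c).
\end{proof}

When $t<1$, the RIP does not apply directly to matrices of rank $k$. The last lemma supplies a sharp substitute. We denote the symmetric and antisymmetric parts of $Y$ by $Y^{\rm s}$ and $Y^{\rm a}$.

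\begin{lemma}\label{low}
If $t<1$, the matrix $D$ in Lemma \ref{rigid} can be taken to be a rank-$k$ projection. With $P=E+D$, every bounded $Y=PYP$ with $\tr Y=o(k)$ then satisfies
\[
\|\cA(Y)\|_2^2\le\kappa_1\|Y^{\rm s}\|_F^2+\kappa_2\|Y^{\rm a}\|_F^2+o(k).
\]
\end{lemma}

\begin{proof}
As in the preceding proof, we may assume that $V$ is diagonal and $E=\diag\one_{[k]}$. Now $4\beta=\kappa_1$, and $\bar v_i=y_i/y_*$ for $i>k$. Lemma \ref{rigid}(c) with $K=E$ gives $\|A\one_{[k]}\|_2^2=\kappa_1k/2+o(k)$.

Fix $0<q<y_*$. Form $\Sigma$ by independently including $i\le k$ with probability $t-q$, and $i>k$ with probability $q\bar v_i$. Then $\Ex|\Sigma|=s$ and $\Ex\one_\Sigma=(t-2q)\one_{[k]}+q\bar v$. By \eqref{indep},
\begin{align*}
(1-\delta_*)s-o(k)\le\Ex\|A\one_\Sigma\|_2^2
&\le\kappa_1k\Big[\frac{(t-2q)^2}2+(t-q)(1-t+q)\Big]+q\sum_{i>k}G_{ii}\bar v_i+o(k)\\
&=(1-\delta_*)s+\kappa_1kq^2-q\sum_{i>k}(\kappa_1-G_{ii})\bar v_i+o(k).
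\end{align*}
Since $q$ is arbitrarily small, the last sum is $o(k)$. Its terms are nonnegative, so we may replace $G_{ii}$ by $\kappa_1$ in \eqref{diag}. This gives $\sum_{i>k}\bar v_i(\bar v_i-1)^2=o(k)$, while $\sum_{i>k}\bar v_i=k$. The entries below $1/2$ therefore sum to $o(k)$. There are $k+o(k)$ other entries, and they are close to $1$ in mean square. This proves the first assertion.

Set $M(Y,Y')=\kappa_1\ip Y{Y'}-\ip{\cA(Y)}{\cA(Y')}$. For matrices of rank at most $s$,
\begin{equation}\label{Mbound}
0\le M(Y,Y)\le2\delta_*\|Y\|_F^2 .
\end{equation}
Every rank-$k$ projection $E'\preceq P$ is leading for $V\approx P$. Lemma \ref{rigid}(c) therefore gives
\begin{equation}\label{Mzero}
M(W,Y)=o(k)
\end{equation}
uniformly for $W=2E'-P$ and bounded $Y=PYP$. The vertices of $\{x\in[-1,1]^{2k}:\sum x_i=0\}$ are sign vectors. By convexity, \eqref{Mzero} thus holds for every bounded symmetric $W=PWP$ with trace zero.

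It remains to bound $M(Y^{\rm a},Y^{\rm a})$ from below. Write $Y^{\rm a}=\sum_{i\le k}\alpha_i(p_iq_i^T-q_ip_i^T)$, where the $p_i,q_i$ form an orthonormal basis of the range of $P$. Let $U$ be its subsample with $s$ terms, as in \eqref{sub}. Then $U$ differs from $(2/t)\sum_{i\in\Omega}\alpha_ip_iq_i^T$, which has rank at most $s$, by a bounded symmetric matrix with trace zero. So $M(U,U)\ge-o(k)$. Apply \eqref{sub}, and apply \eqref{Mbound} to the differences of two terms, which have rank at most four. We get
\[
-o(k)\le\Ex M(U,U)\le M(Y^{\rm a},Y^{\rm a})+2\delta_*(1/t-1)\|Y^{\rm a}\|_F^2 .
\]
Finally, $2\delta_*(1/t-1)=\kappa_2-\kappa_1$, and $M(Y,Y)=M(Y^{\rm a},Y^{\rm a})+o(k)$ by \eqref{Mzero}.
\end{proof}

\section{Performance guarantee of RNNM with the exact constant}\label{S3}
We can now state the upper half of \eqref{law}. It needs no relation between $k$ and $\gamma$.

\begin{theorem}\label{upper}
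Fix a rational $t>0$, $\Lambda>0$ and $\epsilon,\tau\ge0$. If $\gamma\to0$ and $k\to\infty$ with $tk$ an integer, then
\[
\limsup\ \gamma\,\cE\big(\Lambda/\sqrt k,\epsilon,\tau\big)\le C_t\big(\Phi(\Lambda,\epsilon)+2\tau\big).
\]
\end{theorem}

\begin{remark}\label{formula}
With $c=c_t$ and $\xi_0=2/\sqrt\kappa>c$, the maximum in \eqref{Phi} is
\[
\Phi(\Lambda,\epsilon)=\begin{cases}
(\epsilon+c\Lambda)^2/(4\Lambda),&\epsilon\le(2\xi_0-c)\Lambda,\\
\xi_0\epsilon-\xi_0(\xi_0-c)\Lambda,&(2\xi_0-c)\Lambda\le\epsilon\le2\xi_0\Lambda,\\
\epsilon^2/(4\Lambda)+c\xi_0\Lambda,&\epsilon\ge2\xi_0\Lambda .
\end{cases}
\]
The choice $\xi=c$ shows that $\Phi\ge c\epsilon$, with equality only for $\Lambda=\epsilon/c$. The optimal ratio $\sqrt k\lambda/\epsilon=1/c_t$ lies between $\sqrt{5/6}$ and $\sqrt2$. Consequently the rule $\lambda=\epsilon/\sqrt k$, which does not involve $t$, increases $\Phi$ by a factor of at most $(1+c)^2/(4c)<1.031$.
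\end{remark}

\begin{remark}
Take $t=2$. After multiplication by $\gamma$, the bound of \cite[Theorem 3.1]{WZW} tends to about $3.5(\epsilon+5.23\Lambda)^2/\Lambda+7\tau$. Its minimum is about $73\epsilon+7\tau$, attained near $\Lambda=0.19\epsilon$. The minimum in Theorem \ref{upper} is about $0.455\epsilon+1.19\tau$, attained near $\Lambda=1.31\epsilon$. The rule $\lambda\propto\epsilon^2/k$ displayed in \cite[Remark 3.3]{WZW} omits a square root; the minimizer of their bound is also proportional to $\epsilon/\sqrt k$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{upper}]
By homogeneity we may take $\Lambda=1$. We then multiply $X,\bm n,\lambda$ by $\sqrt k$, so that
\[
\lambda=1,\qquad\|\bm n\|_2\le\epsilon\sqrt k,\qquad\|X'\|_*\le\tau k,\quad\text{where }X'=X-X_{[k]} .
\]
Let $H=X^\sharp-X$. We must show that $\gamma\|H\|_F/\sqrt k\le C_t(\Phi(1,\epsilon)+2\tau)+o(1)$. After orthogonal changes of coordinates, $H=\diag h$ with $h_1\ge h_2\ge\dots\ge0$. Put $\omega=k^{-1}\sum_{i\le k}h_i$. With $w=\bm n-\cA(H)$, optimality says that $Z=\cA^*(w)$ satisfies $\|Z\|\le1$ and $\ip Z{X^\sharp}=\|X^\sharp\|_*$.

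\textbf{Step 1}: \emph{a large error is critical.} Successive Householder reflections give a product $O$ of at most $k$ reflections that sends the right singular vectors of $X_{[k]}$ to the left ones. Choose a rank-$k$ projection $E$ such that $O$ is the identity on the range of $E^\perp$. Put $\Theta=O-Z$ and $T=O-I+2E=E(O+I)E$. The four numbers
\[
\Delta_0=2\big(\omega k-\ip EH\big),\quad\Delta_1=-\ip\Theta{X^\sharp},\quad\Delta_2=\ip\Theta{X_{[k]}},\quad\Delta_3=\ip TH
\]
are nonnegative, and
\begin{equation}\label{cone}
\ip w{\cA(H)}=\ip ZH=\ip{I-2E}H+\Delta_1+\Delta_2+\Delta_3+\ip\Theta{X'} .
\end{equation}
Since $\ip\Theta{X'}\ge-2\tau k$, it follows that
\[
\|\cA(H)\|_2^2+\sum_{i=0}^3\Delta_i+\Big(\sum_{i>k}h_i-\omega k\Big)\le\epsilon\sqrt k\,\|\cA(H)\|_2+2\tau k .
\]
By \eqref{split}, the bracket is at least $-O(\sqrt k\|\cA(H)\|_2)$. Hence
\[
\|\cA(H)\|_2=O(\sqrt k),\qquad\Delta_i=O(k),\qquad\sum_{i>k}h_i\le\omega k+O(k).
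\]
The splitting of $h$ now gives $\|H\|_F\le\|f\|_2+\theta\sqrt r=O((\omega+1)\sqrt k)$. There is nothing to prove along subsequences where $\omega$ is bounded, so assume $\omega\to\infty$.

Then $V=H/\omega$ is critical and $E$ is leading for $V$. Write $V\approx E+D$ as in Lemma \ref{rigid}, choosing $D$ by Lemma \ref{low} if $t<1$. We have
\[
\|T\|_F^2=2\tr T=2\ip T{E+D}=2\Delta_3/\omega+o(k)=o(k),
\]
so $O\approx I-2E$. Define
\[
w_0=-\cA(E)/(2\beta),\qquad d=w_0-w .
\]
Both vectors have norm $O(\sqrt k)$. By Lemma \ref{rigid}(c),
\begin{equation}\label{cert}
\ip d{\cA(VK)}=\ip\Theta{VK}+o(k)\qquad\text{for bounded }K .
\end{equation}

\textbf{Step 2}: \emph{the error is controlled by $d$.} We show that
\begin{equation}\label{first}
\frac{\gamma\omega k}{2\beta}\le-\ip d{\cA(H)}+2\tau k+o(k).
\end{equation}
The spectrum of $H$ need not have a gap after $h_k$, so we perturb $H$ towards $E$. Fix $\mu>0$, let $H_\mu=H+\mu E$, and let $E_\mu$ project onto $k$ top eigenvectors of $H_\mu$. The matrix $H_\mu/\omega\approx V$ is critical, and $E_\mu$ is leading for $V$.

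Apply Lemma \ref{key} to the splitting of the eigenvalues of $H_\mu$. By Lemma \ref{rigid}(a), both $\|f\|_2$ and $\ell$ equal $(1+o(1))\omega\sqrt k$, and the left side of \eqref{keyineq} equals $\omega(\ip{\cA(E_\mu)}{\cA(H_\mu)}+o(k))$. Multiplication by $\sqrt k/((1-\gamma)\beta(\|f\|_2+\ell))$ gives
\[
(1+o(1))\frac{\gamma\omega k}{2\beta}+\sqrt k\big(\|f\|_2-\ell\big)\le\frac1{2\beta}\ip{\cA(E_\mu)}{\cA(H)+\mu\cA(E)}+o(k).
\]
By \eqref{split} and \eqref{cone},
\[
\sqrt k\big(\|f\|_2-\ell\big)\ge\ip{2E_\mu-I}{H_\mu}\ge\ip{2E-I}{H_\mu}\ge\mu k-\ip w{\cA(H)}-2\tau k .
\]
Since $VE\approx E$, Lemma \ref{rigid}(c) for $E_\mu$ gives
\[
\frac1{2\beta}\ip{\cA(E_\mu)}{\cA(E)}=k-\|E_\mu-E\|_F^2+o(k).
\]
Combining the last three displays with \eqref{crude}, we find a constant $C$, independent of $\mu$, such that
\[
(1+o(1))\frac{\gamma\omega k}{2\beta}\le-\ip d{\cA(H)}+2\tau k+C\sqrt k\|E_\mu-E\|_F-\mu\|E_\mu-E\|_F^2+o(k).
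\]
The two terms containing $E_\mu$ sum to at most $C^2k/(4\mu)$. In particular $\gamma\omega=O(1)$. Since $\mu$ is arbitrarily large, \eqref{first} follows.

\textbf{Step 3}: \emph{$\Theta$ acts like a matrix of rank $k$.} For bounded $K$, let $\Pi_K$ project onto the row space of $X_{[k]}K$. Its rank is at most $k$. We claim that
\begin{equation}\label{rank}
\ip\Theta{VK}=\ip\Theta{VK\Pi_K}+o(k).
\end{equation}
Let $X^\sharp=\sum\sigma_ip_iq_i^T$ be a reduced SVD. Since $Zq_i=p_i$ and $Z^Tp_i=q_i$,
\begin{equation}\label{defect}
\sum\sigma_i\|\Theta^Tp_i\|_2^2=\sum\sigma_i\|\Theta q_i\|_2^2=2\Delta_1 .
\end{equation}
Put $K'=K(I-\Pi_K)$ and $Y=X^\sharp K'$. As $X_{[k]}K'=0$, we have $Y=HK'+X'K'$, and so $\|Y\|_*=O(\omega k)$. The square root is operator monotone, so $(YY^T)^{1/2}\preceq\|K\|\sum\sigma_ip_ip_i^T$. By the Cauchy--Schwarz inequality and \eqref{defect},
\[
\ip\Theta Y^2\le\|Y\|_*\tr\big(\Theta^T(YY^T)^{1/2}\Theta\big)\le2\Delta_1\|K\|\,\|Y\|_*=O(\omega k^2).
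\]
Hence $\ip\Theta{VK'}=O(k/\sqrt\omega)$, which is \eqref{rank}.

\textbf{Step 4}: \emph{the correlation of $d$ and $w_0$.} We show that
\begin{equation}\label{corr}
\ip d{w_0}\le\frac1{\kappa_1}\min\big\{2k,\sqrt{\kappa k}\,\|d\|_2\big\}+o(k).
\end{equation}
Let $x=-\ip\Theta E$. The choices $K=E$ and $K=I$ in \eqref{cert} give
\[
x=2\beta\ip d{w_0}+o(k),\qquad x=\ip\Theta D+o(k).
\]
Fix $0<\eta<1$, and let $P_\eta$ be the spectral projection of $D$ for $[\eta,\infty)$. For every $W=E^\perp WE^\perp\succeq0$ we have $\ip\Theta W=\ip{I-Z}W\ge0$. So $\ip\Theta{DP_\eta}\le a_*\ip\Theta{P_\eta}$. Also, \eqref{rank} with $K=E^\perp-P_\eta$ gives $\ip\Theta{D(I-P_\eta)}\le2\eta k+o(k)$. Thus
\[
(1+a_*)x\le a_*\ip\Theta{P_\eta-E}+2\eta k+o(k).
\]
Now $P_\eta-E=(E+D)K$ for the bounded matrix $K=D^+P_\eta-E$, where $D^+$ is the pseudoinverse. By \eqref{rank}, we may replace $P_\eta-E$ in the last display by $F=(P_\eta-E)\Pi_K$. This matrix has rank at most $k$ and $\|F\|\le1$, so $\ip\Theta F\le2k$. In view of \eqref{const}, and since $\eta$ is arbitrarily small, \eqref{corr} follows once we prove
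\begin{equation}\label{last}
\ip\Theta F\le\sqrt{\kappa k}\,\|d\|_2+o(k).
\end{equation}

If $t\ge1$, then $\|\cA(F)\|_2^2\le\kappa_1k=\kappa k$, and \eqref{last} follows from \eqref{cert}.

Let $t<1$, and put $P=E+D$ and $\Theta_0=P\Theta P$. Here $K=D-E$, so $F=PFP$ and $\ip\Theta F\le\sqrt k\|\Theta_0\|_F$. By \eqref{defect}, $\|\Theta^TX^\sharp\Theta^T\|_*\le2\Delta_1$. For a singular pair $p,q$ of $X_{[k]}$, both $\|\Theta^Tp\|_2^2$ and $\|\Theta q\|_2^2$ are at most $2(1-p^TZq)$. So likewise $\|\Theta^TX_{[k]}\Theta^T\|_*\le2\Delta_2$. Hence $\|\Theta^TH\Theta^T\|_*=O(k)$. Since $P\approx H/\omega$,
\[
\|\Theta_0^{\rm s}\|_F^2-\|\Theta_0^{\rm a}\|_F^2=\tr(P\Theta^TP\Theta^T)=o(k).
\]
Also $\tr\Theta_0=\ip\Theta{E+D}=o(k)$. Let $Y=\Theta_0^{\rm s}/\kappa_1+\Theta_0^{\rm a}/\kappa_2$. Then $Y\approx VY$, and \eqref{cert} and Lemma \ref{low} give
\[
\ip d{\cA(Y)}=\|\Theta_0\|_F^2/\kappa+o(k),\qquad\|\cA(Y)\|_2^2\le\|\Theta_0\|_F^2/\kappa+o(k).
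\]
Therefore $\|\Theta_0\|_F\le\sqrt\kappa\|d\|_2+o(\sqrt k)$, which proves \eqref{last}.

\textbf{Step 5}: \emph{conclusion.} Insert $\cA(H)=\bm n-w_0+d$ into \eqref{first}, and put $\xi=\|d\|_2/\sqrt k$. By \eqref{corr},
\[
\frac{\gamma\omega}{2\beta}\le\epsilon\xi-\xi^2+\min\Big(c_t\xi,\frac2{\kappa_1}\Big)+2\tau+o(1)\le\Phi(1,\epsilon)+2\tau+o(1).
\]
Lemma \ref{rigid}(b) gives $\|H\|_F^2\le\omega^2k(1+a_*+o(1))$. The theorem follows from \eqref{const}.
\end{proof}

\section{Matching examples and the optimal parameter}\label{S4}
Throughout this section $t>0$ is a fixed rational number, and
\begin{equation}\label{regime}
\gamma\to0,\qquad k\gamma\to\infty,\qquad tk\text{ is an integer}.
\end{equation}
The first result completes the proof of \eqref{law}.

\begin{theorem}\label{lower}
For fixed $\Lambda>0$ and $\epsilon,\tau\ge0$, under \eqref{regime},
\[
\liminf\ \gamma\,\cE\big(\Lambda/\sqrt k,\epsilon,\tau\big)\ge C_t\big(\Phi(\Lambda,\epsilon)+2\tau\big).
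\]
\end{theorem}

The examples for Theorem \ref{lower} depend on $\lambda$, which leaves room for an adaptive choice of the parameter. The next theorem rules this out.

\begin{theorem}\label{oracle}
Fix $\epsilon>0$. Under \eqref{regime} there are $\cA$, $\bm n$ and a rank-$k$ matrix $X$ satisfying \eqref{class} such that
\[
\|X^\sharp-X\|_F\ge(1-o(1))\,\frac{C_tc_t\epsilon}\gamma
\]
simultaneously for all $\lambda>0$ and all minimizers $X^\sharp$ of \eqref{RNNM}. In particular,
\[
\gamma\inf_{\lambda>0}\cE(\lambda,\epsilon,0)\to C_tc_t\epsilon,
\]
and $\lambda=\epsilon/(c_t\sqrt k)$ attains this limit.
\end{theorem}

Let $\cE_{\rm NNM}(\epsilon)$ be defined like $\cE(\lambda,\epsilon,0)$, with \eqref{NNM} in place of \eqref{RNNM}.

\begin{theorem}\label{constrained}
Let $t>4/3$ and $\epsilon>0$. Under \eqref{regime}, the quantity
\[
\liminf\ \frac{\cE_{\rm NNM}(\epsilon)}{\inf_{\lambda>0}\cE(\lambda,\epsilon,0)}
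\]
is greater than $1$ and at least $\sqrt t/3$.
\end{theorem}

\begin{remark}
The examples have size $N=O(k)$, but they extend to large matrices with few measurements. In the padding of Section \ref{S2}, replace $Y-Y_0$ by $\mathcal B(Y-Y_0)$, where $\delta_{2s}(\mathcal B)\le(1-\gamma)\delta_*$. A Gaussian map $\mathcal B$ has this property with $O(k(n_1+n_2))$ measurements \cite{CP}. Since $Y-Y_0$ has rank at most $2s$ when $Y$ has rank at most $s$, \eqref{class} is preserved. Minimizers remain minimizers, and the corner of any new minimizer solves the original problem. All three lower bounds therefore persist.
\end{remark}

We first build the measurement maps. For $t\ge1$ they are rank-one perturbations of the identity, as in \cite{DG,CZ14}. For $t<1$ a further term is needed to attain $\kappa_2$. The unknown matrix $X$ will be chosen so that it does not commute with the direction $V$ that the map nearly annihilates.

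Put $\delta=(1-\gamma)\delta_*$ and
\[
(N,a)=\begin{cases}
\big(\lceil s(1+\delta)/(2\delta)\rceil,\ 1\big),&t\le4/3,\\[1ex]
\Big(k+\lceil r(1+\delta)/\delta\rceil,\ \sqrt{\dfrac{k(1-\delta)}{r(1+\delta)}}\,\Big),&t>4/3 .
\end{cases}
\]
Let $V=\diag(-I_k,aI_{N-k})$, $\widehat V=V/\|V\|_F$ and $\sigma=\tr V/k$. A first-order expansion in $\gamma$, in which rounding is negligible because $k\gamma\to\infty$, gives
\begin{equation}\label{sigma}
a\to a_*,\qquad\sigma=(1+o(1))\frac\gamma{2\beta},\qquad\|V\|_F^2=(1+a_*+o(1))k .
\end{equation}
Eventually $a\le1$, and hence $N-2k\ge k\sigma/a>0$. Let $J=\sum_{i\le k}(e_ie_{k+i}^T+e_{k+i}e_i^T)$. Define a self-adjoint operator $\cG$ on $\R^{N\times N}$ by
\[
\ip Y{\cG Y}=(1+\delta)\big(\|Y\|_F^2-\ip{\widehat V}Y^2\big)-2\delta\,Q(Y),
\]
where $Q=0$ if $t\ge1$, and
\[
Q(Y)=\|(VY)^{\rm a}\|_F^2-\frac{\ip JY^2}{2s}\qquad\text{if }t<1 .
\]
In the latter case $V$ is orthogonal and $VJ$ is antisymmetric. In both cases $\cG$ is positive semidefinite with kernel $\R V$. It has eigenvalue $1+\delta$ on the diagonal matrices orthogonal to $V$, and $J$ is an eigenvector whose eigenvalue tends to $\kappa_2$. Let $\cG^+$ be its pseudoinverse, and put
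\[
\cA_\nu(Y)=\big(\cG^{1/2}Y,\ \nu\ip{\widehat V}Y\big).
\]

\begin{lemma}\label{map}
If $|\nu|\le1$, then $\delta_s(\cA_\nu)\le\delta$.
\end{lemma}

\begin{proof}
Let $Y$ have rank at most $s$. It suffices to show that $Q(Y)\ge0$ and
\[
(1+\delta)\ip{\widehat V}Y^2+2\delta Q(Y)\le2\delta\|Y\|_F^2 .
\]
The choice of $N$ and $a$ gives $(1+\delta)\|V_{[s]}\|_F^2\le2\delta\|V\|_F^2$, which settles $t\ge1$.

Let $t<1$. The matrix $(VY)^{\rm a}$ has rank at most $2s$, so
\[
\ip JY^2=\ip{VJ}{(VY)^{\rm a}}^2\le2s\|(VY)^{\rm a}\|_F^2 .
\]
Thus $0\le Q(Y)\le\|(VY)^{\rm a}\|_F^2$. If $P$ projects onto the row space of $Y$, then $\ip VY=\ip{(VY)^{\rm s}}P$. Hence
\[
(1+\delta)\ip{\widehat V}Y^2\le(1+\delta)\frac sN\|(VY)^{\rm s}\|_F^2\le2\delta\|(VY)^{\rm s}\|_F^2 .
\]
Adding the two estimates proves the lemma.
\end{proof}

For $-1<\chi<a$, let $\Pi$ be the rank-$k$ projection onto the span of
\[
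\sqrt{\frac{a-\chi}{1+a}}\;e_i+\sqrt{\frac{1+\chi}{1+a}}\;e_{k+i},\qquad i\le k .
\]
Then $\ip\Pi V=k\chi$, and $\Pi$ is a diagonal matrix plus a multiple of $J$. If $a=1$ and $\chi\to0$, each of these two parts has squared Frobenius norm $k/2+o(k)$. So for every $t$, when $\chi\to0$,
\begin{equation}\label{PiG}
\ip\Pi{\cG^+I}=k/\kappa_1+o(k),\qquad\ip\Pi{\cG^+\Pi}=k/\kappa+o(k).
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\xi>0$, and put $\zeta=\min(2,\sqrt\kappa\,\xi)$ and $\xi'=(\xi^2-\zeta^2/\kappa)^{1/2}$. Assume that
\[
\phi_\xi:=\epsilon\xi-\Lambda\xi^2+\Lambda\zeta/\kappa_1>0 .
\]
This holds at the maximizer in \eqref{Phi}, where $\phi_\xi=\Phi(\Lambda,\epsilon)$. Fix $\phi$ with $2\tau<\phi<\phi_\xi+2\tau$, and set
\[
\lambda=\frac\Lambda{\sqrt k},\qquad\varrho=\frac\epsilon{\xi\sqrt k},\qquad\omega=\frac\phi{\sigma\sqrt k},\qquad
\nu=\frac{(\varrho-\lambda)\sqrt k\,\xi'}{\omega\|V\|_F},\qquad j=\Big\lfloor\frac{\sqrt k\,\tau}{a\omega}\Big\rfloor .
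\]
Then $\nu\to0$ and $j\le k\sigma/(2a)\le N-2k$. Let $E_0$ project onto the last $j$ coordinates. Put $Z=I-\zeta\Pi-2E_0$, where $\chi$ is determined by
\begin{equation}\label{chi}
\ip ZV=k\sigma-\zeta k\chi-2aj=(\varrho-\lambda)k\xi'^2/\omega .
\end{equation}
Thus $\chi=O(\sigma)$ and $\|Z\|\le1$. Take $\cA=\cA_\nu$ and
\[
w=\big((\cG^+)^{1/2}Z,\ \sqrt k\,\xi'\big),\qquad
\bm n=\varrho\big(-\zeta(\cG^+)^{1/2}\Pi,\ \sqrt k\,\xi'\big),\qquad
H=\omega V-\cG^+(\lambda Z+\varrho\zeta\Pi).
\]
The choices of $\nu$ and $\chi$ give
\begin{equation}\label{KKT}
\cA^*(w)=Z,\qquad\bm n-\cA(H)=\lambda w,
\end{equation}
and \eqref{PiG} gives $\|\bm n\|_2=(1+o(1))\epsilon$.

The matrix $H-\omega V$ is a combination of $I,V,\Pi,J,E_0$ with coefficients $O(k^{-1/2})=o(\omega)$. Hence $H$ is symmetric, commutes with $E_0$, and eventually has exactly $k$ negative eigenvalues. Also $\Pi H\Pi=-\alpha\Pi$ for a scalar $\alpha$. Since $j=o(k)$ and $\omega=o(\sqrt k)$, equations \eqref{PiG} and \eqref{chi} give
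\begin{align*}
-\zeta k\alpha=\zeta\ip\Pi H
&=\omega\zeta k\chi-\lambda\zeta k/\kappa_1-(\varrho-\lambda)\zeta^2k/\kappa+o(\sqrt k)\\
&=\sqrt k\,\big(\phi-2\tau-\phi_\xi+o(1)\big).
\end{align*}
So $\alpha>0$ eventually. Define
\[
X=\alpha^{-1}H\Pi H-E_0H,\qquad X^\sharp=X+H .
\]
The first term of $X$ has rank $k$, so $\|X-X_{[k]}\|_*\le\|E_0H\|_*\le(1+o(1))\sqrt k\tau$.

The matrix $H+\alpha^{-1}H\Pi H$ is the Schur complement in $H$ of a negative definite block of size $k$, extended by zero on that block. By additivity of inertia it is positive semidefinite. Therefore $X^\sharp\succeq0$ and $\Pi X^\sharp=E_0X^\sharp=0$, which gives $\ip Z{X^\sharp}=\|X^\sharp\|_*$. By \eqref{KKT}, $X^\sharp$ minimizes \eqref{RNNM}. Finally, by \eqref{sigma},
\[
\|H\|_F\ge\omega\|V\|_F=(1+o(1))\,C_t\phi/\gamma .
\]
To meet \eqref{class} exactly, carry out the construction with $(1-\eta)\epsilon$ and $(1-\eta)\tau$ for a fixed small $\eta>0$. Let $\phi$ tend to its upper limit and let $\eta\to0$. The theorem follows because $\Phi$ is continuous.
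\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Fix $0<\eta<1$, and take $\cA=\cA_0$ and $\chi=(1+\eta)\kappa_1\sigma/\kappa$. Let $E_1$ project onto the last $N-2k$ coordinates, and let $P=I-\Pi-E_1$, a rank-$k$ projection. Put
\[
\vartheta=\ip\Pi{\cG^+\Pi}^{1/2},\qquad\bm n=\big(-\epsilon\vartheta^{-1}(\cG^+)^{1/2}\Pi,\ 0\big),\qquad X=RP,\qquad L=\frac{\epsilon\vartheta\|V\|_F}{k\chi}.
\]
By \eqref{sigma} and \eqref{PiG}, $\gamma L\to C_tc_t\epsilon/(1+\eta)$. Fix $(k,\gamma)$ far along the sequence. We show that for large $R$, every minimizer for every $\lambda$ has error greater than $(1-\eta)L$. Letting $\eta\to0$ slowly then proves the first assertion, and the second follows from Theorem \ref{upper} and Remark \ref{formula}. The device of making the signal large also appears in \cite{B}.

Suppose instead that, along a sequence $R\to\infty$, there are parameters $\lambda$ and minimizers $X+H$ with $\|H\|_F\le(1-\eta)L$. The subgradient $Z=\lambda^{-1}\cA^*(\bm n-\cA(H))$ satisfies
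\begin{equation}\label{path}
\ip ZV=0,\qquad H=\omega V-\epsilon\vartheta^{-1}\cG^+\Pi-\lambda\cG^+Z
\end{equation}
for some real $\omega$. For given $R$ and $\lambda$ the residual is the same for all minimizers, and so is $Z$. The problem is invariant under conjugation by $\diag(U,U,U')$, for orthogonal $U$ of size $k$ and $U'$ of size $N-2k$. Hence $Z$ is invariant too.

From $\ip Z{RP+H}=\|RP+H\|_*\ge Rk+\ip PH+\|P^\perp HP^\perp\|_*$ we obtain
\begin{equation}\label{compl}
R\big(k-\ip ZP\big)+\|P^\perp HP^\perp\|_*\le\ip{Z-P}H .
\end{equation}
Thus $\ip ZP\to k$. Since $\lambda Z$ stays bounded, so does $\lambda$. Pass to limits of $H,Z,\omega,\lambda$ along a subsequence, keeping the same names. Then \eqref{path} persists with $\lambda\ge0$. Invariance, $\|Z\|\le1$ and $\ip ZP=k$ force
\[
Z=I-\zeta\Pi-\zeta'E_1,\qquad0\le\zeta,\zeta'\le2 .
\]
From $\ip ZV=0$ we get
\begin{equation}\label{zeta}
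\zeta\le\frac\sigma\chi=\frac\kappa{(1+\eta)\kappa_1}<2 .
\end{equation}
The limit of \eqref{compl} gives
\[
|\ip\Pi H|+|\ip{E_1}H|\le(1-\zeta)\ip\Pi H+(1-\zeta')\ip{E_1}H .
\]
Since $\zeta<2$, this implies $\ip\Pi H\ge0$.

Next, $\ip\Pi{\cG^+E_1}=O(k\chi)=o(k)$. So \eqref{PiG} and \eqref{zeta} give
\[
\ip\Pi{\cG^+Z}=k\big(1/\kappa_1-\zeta/\kappa+o(1)\big)\ge0 ,
\]
because the $o(1)$ term is uniform in $\zeta,\zeta'$ and $(k,\gamma)$ is far along the sequence. Taking the inner product of \eqref{path} with $\Pi$ now yields $\omega k\chi\ge\epsilon\vartheta$. Hence $\|H\|_F\ge\omega\|V\|_F\ge L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{constrained}]
Use the construction in the proof of Theorem \ref{lower} with $\tau=0$. Here $\kappa=\kappa_1$ and $N/(k\kappa_1)\to t$. With $b=\zeta/\kappa_1=\min(2c_t^2,c_t\xi)$, we get
\[
\|w\|_2^2/k\to t-2b+\xi^2 .
\]
Choose $\Lambda=\epsilon/\sqrt{t-2b+\xi^2}$, and use the noise level $(1-\eta)\epsilon$. The residual $\lambda w$ has norm $(1+o(1))\epsilon$. Rescale $X,X^\sharp,\bm n,\lambda$ by $1+o(1)$ so that this norm is exactly $\epsilon$. Then $X^\sharp$ also solves \eqref{NNM}, and eventually $\|\bm n\|_2\le\epsilon$. Letting $\eta\to0$, we obtain for every $\xi>0$
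\[
\liminf\gamma\,\cE_{\rm NNM}(\epsilon)\ge C_t\epsilon\,\psi(\xi),\qquad\psi(\xi)=\xi+\frac{b-\xi^2}{\sqrt{t-2b+\xi^2}} .
\]
For $t>4/3$ we have $c_t^2<2/3$, and so $b\le2c_t^2<t$. Now $\psi(c_t)=c_t$ and $\psi'(c_t)=1-c_t/\sqrt{t-c_t^2}>0$, so $\sup\psi>c_t$. Also
\[
\psi(\sqrt t)=\sqrt t-\sqrt{(t-b)/2}\ge(1-2^{-1/2})\sqrt t>c_t\sqrt t/3 .
\]
Theorem \ref{oracle} completes the proof.
\end{proof}

\section{Conclusion and future work}\label{S5}
In the limit $\gamma\to0$, $k\gamma\to\infty$, we have found the worst-case error of RNNM with its leading constant, for every fixed rational $t>0$. The best parameter in this limit is $\epsilon/(c_t\sqrt k)$, and for rank-$k$ matrices no adaptive rule improves on it in the worst case. The constant changes form at $t=1$ as well as at $t=4/3$, although the recovery threshold changes form only at $t=4/3$.

Our proof gives no rate of convergence, and it does not determine the best parameter at a fixed distance from the threshold or for fixed $k$. For \eqref{NNM} we have proved only a lower bound, and its exact constant remains to be found.

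\end{document}
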